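\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers,square,sort]{natbib}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\m{A}}
\newcommand{\Bm}{\m{B}}
\newcommand{\N}{\m{N}}
\newcommand{\M}{\m{M}}
\newcommand{\J}{\m{J}}
\newcommand{\Id}{\m{I}}
\newcommand{\Pm}{\m{P}}
\newcommand{\z}{\m{z}}
\newcommand{\s}{\m{s}}
\newcommand{\vv}{\m{v}}
\newcommand{\w}{\m{w}}
\newcommand{\one}{\m{1}}
\newcommand{\tp}{\tilde{\m{p}}}
\newcommand{\ntk}{\hat{\bm{\Theta}}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Entrywise positivity reduces the stochastic edge of stability\\ to a scalar inequality}
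\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch noise can make SGD diverge at learning rates where full batch training converges.
Agarwala and Pennington located this \emph{stochastic edge of stability} in a reduced model of
the second moments: the residuals vanish exactly when the deterministic part of the dynamics is
stable and a \emph{noise kernel norm} is below $1$. We give a simpler proof of their theorem.
Second moments are non-negative, so stability can be tested on a single positive vector, and the
theorem becomes a scalar inequality in each row. The argument uses no matrix square roots, no
variational principle and no Perron--Frobenius theory. It also removes a semidefiniteness
hypothesis which can fail at every batch size short of the full batch. We add a brief exact
calculation for their second result, on \emph{conservative sharpening}.
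\end{abstract}

\section{Introduction}

How large can the learning rate be before training breaks down? For full batch gradient descent
on a quadratic loss, the answer is $2/\lambda_{\max}$, where $\lambda_{\max}$ is the top Hessian
eigenvalue. Neural networks often train right at this threshold, the \emph{edge of stability}
(EOS) \citep{cohen}.

With minibatches, the mean of the iterates can converge while their second moment diverges. This
instability has been characterized in weight space \citep{ma,mulayoff}, in a high dimensional
limit \citep{paquette}, and recently for optimizers with local steps and outer momentum
\citep{sharma}. Agarwala and Pennington \citep{ap} work in function space. They split the dynamics
of the squared eigenmode amplitudes into a deterministic part $\A$ and a stochastic part $\Bm$.
Their main theorem places the \emph{stochastic edge of stability} (S-EOS) at $\K=1$, where the
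\emph{noise kernel norm} $\K$ is the top eigenvalue of $(\Id-\A)^{-1}\Bm$. The proof treats $\A$
and $\Bm$ as positive semidefinite (PSD) matrices, and takes three lemmas and a separate
eigenvector argument for each direction. It can be condensed with a textbook congruence
\citep[Section 7.7]{hj}, as Valeyre \citep{valeyre} does for a model with rank one noise.

Thresholds of the same form have a long history for matrices with non-negative \emph{entries}.
They appear in Varga's theory of regular splittings \citep{varga} and as the net reproductive rate
of a population \citep{li}, and are usually derived from the Perron--Frobenius theorem. That
literature also has a standard test for stability: look for a positive vector which the matrix
decreases in every coordinate \citep{bp,am}.

In this work we apply that test, which has a three line proof, to the S-EOS. We show the
following:
\begin{itemize}
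\item The S-EOS theorem follows by dividing each row of one vector inequality by a scalar.
\item $\A$ need not be PSD. This extends the theorem to all learning rates and batch sizes, with
a necessary change to the condition on $\A$ at batch size $1$.
\item The conservative sharpening formulas of \citep{ap}, together with their finite size
corrections, follow from expanding one product in one singular mode.
\end{itemize}
We close by comparing the proof with the other available arguments.

\section{The stochastic edge of stability}

In this section we recall the model of \citep{ap}, state the theorem, and explain why it is a
statement about scalars.

\subsection{Linearized model and second moment dynamics}

Consider a linear model with $D\geq 2$ outputs, $P$ parameters and Jacobian $\J$, trained on MSE
loss with learning rate $\eta$ and batch size $B$. The residuals obey
\begin{equation}
\z_{t+1}=\z_t-\frac{\eta}{B}\J\J^{\top}\Pm_t\z_t ,
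\label{eq:sgd}
\end{equation}
where the $\Pm_t$ are independent projections onto $B$ uniformly chosen coordinates. Write the
neural tangent kernel (NTK) as $\ntk\equiv\frac1D\J\J^{\top}=\m{V}\Lam\m{V}^{\top}$, with
eigenvalues $\lambda_\mu\geq0$ and orthonormal eigenvectors $\vv_\mu$. In this basis the second
moment is $\m{S}_t\equiv\m{V}^{\top}\E[\z_t\z_t^{\top}]\m{V}$. Its normalized diagonal is the
vector $\tp_t\equiv\Lam^{+}\diag(\m{S}_t)$, where $\Lam^+$ is the pseudoinverse.

The reduced model discards the influence of the off-diagonal entries of $\m{S}_t$ on the diagonal
ones. Set $\beta\equiv B/D$, $\tilde\beta\equiv(B-1)/(D-1)$, $r\equiv\tilde\beta/\beta$ and
$c\equiv(1-\tilde\beta)/\beta\geq0$. Then (Appendix \ref{app:dyn})\footnote{The main text of
\citep{ap} omits the factor $\eta^2$ in the second term of $\A$; we follow the derivation in its
Appendix A.2. For PSD $\A$, our proof applies unchanged to either formula.}
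\begin{equation}
\tp_{t}=(\A+\Bm)^t\,\tp_0,\qquad
\A\equiv(\Id-\eta\Lam)^2+(r-1)\eta^2\Lam^2,\qquad
\Bm\equiv c\,\eta^2\Lam\m{C}\Lam ,
\label{eq:reduced}
\end{equation}
with $\m{C}_{\mu\nu}\equiv\sum_\alpha\m{V}_{\alpha\mu}^2\m{V}_{\alpha\nu}^2$. The matrix $\A$ is
diagonal; we call its entries $a_\mu$ and the largest of them $a_{\max}$. Since $\m{C}$ is a Gram
matrix of non-negative vectors, $\Bm$ is PSD and has non-negative entries.

\subsection{Noise kernel norm}

When $a_{\max}<1$ we define
\begin{equation}
\N\equiv(\Id-\A)^{-1}\Bm,\qquad \K\equiv\max\lambda[\N].
\end{equation}
The following theorem is proved in Appendix \ref{app:proof}.

\begin{theorem}
\label{thm:seos}
Suppose the diagonal of $\m{S}_t$ follows Equation \ref{eq:reduced}. Then
$\E[\z_t\z_t^{\top}]\to0$ for every $\z_0$ if and only if $a_{\max}<1$ and $\K<1$. Whenever
$a_{\max}<1$, the eigenvalues of $\N$ are real and non-negative, so $\K\geq0$.
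\end{theorem}

For PSD $\A$ we have $a_{\max}=\|\A\|_{op}$, and this is Theorem 2.1 of \citep{ap}. Appendix
\ref{app:validity} describes the additional cases covered here.

As noted in \citep{ap}, the scalar version is immediate: for $b\geq0$,
\begin{equation}
a+b<1\quad\Longleftrightarrow\quad a<1\ \text{ and }\ \frac{b}{1-a}<1 .
\label{eq:scalar}
\end{equation}
The scalar version turns out to be enough. The reduced dynamics is stable exactly when some
positive profile $\s$ of mode variances shrinks in every mode after one step. In mode $\mu$, this
is the left side of Equation \ref{eq:scalar} with $a=a_\mu$ and $b=(\Bm\s)_\mu/s_\mu$. The right
side says that $a_\mu<1$ and that $\N$ shrinks the \emph{same} profile.

\section{Conservative sharpening}

The second result of \citep{ap} is independent of the first. We include it because it also has a
short derivation.

\subsection{Quadratic regression model}

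Here the model has a fixed second derivative $\m{Q}$. An SGD step
$\dl_t\equiv-\frac{\eta}{B}\J_t^{\top}\Pm_t\z_t$ gives
\begin{equation}
\z_{t+1}=\z_t+\J_t\dl_t+\tfrac12\m{Q}(\dl_t,\dl_t),\qquad
\J_{t+1}=\J_t+\m{Q}(\dl_t,\cdot).
\label{eq:quad}
\end{equation}
Fix $\J_0$, with NTK $\ntk$ and singular triples $(\w_\alpha,\vv_\alpha,\sigma_\alpha)$; in this
model $\vv_\alpha$ denotes a right singular vector. Let
$\m{Q}=\sum_\alpha\w_\alpha\otimes\M_\alpha$. Each $\M_\alpha$ is symmetric, with i.i.d.\ entries
of mean $0$ and variance $V(\sigma_\alpha)$ on and above the diagonal. The entries of $\z_0$ are
i.i.d.\ with mean $0$ and variance $V_z$. The $\M_\alpha$, $\z_0$ and the batches are independent.
We take third moments to be finite, so that the averages below exist.

\subsection{Eigenvalue dynamics at early times}

The curvature is tracked by $\hat\sigma_t\equiv\w_\alpha^{\top}\J_t\vv_\alpha$ and
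$\hat\lambda_t\equiv\|\J_t^{\top}\w_\alpha\|^2$. Appendix \ref{app:sharp} computes their discrete
derivatives.

\begin{theorem}
\label{thm:sharp}
Let $\epsilon_\alpha\equiv\sigma_\alpha^3-\frac12\sigma_\alpha\sum_i(\vv_\alpha)_i^2
(\J_0^{\top}\J_0)_{ii}$. Then
\begin{align}
\E[\hat\lambda_1-\hat\lambda_0]&=B^{-1}\eta^2PV_zV(\sigma_\alpha)\tr\ntk ,
\label{eq:first}\\
\E[\hat\sigma_2-2\hat\sigma_1+\hat\sigma_0]&=\frac{V_zV(\sigma_\alpha)}{D^2}
\Big[\eta^2P\sigma_\alpha-\frac{\eta^3}{B}\big(P\sigma_\alpha^3+\epsilon_\alpha\big)\Big]
+O(\eta^4).
\label{eq:second}
\end{align}
\end{theorem}

Equation \ref{eq:first} is the first formula of \citep[Theorem 3.1]{ap}, with no error term. By
Equation \ref{eq:second}, the second derivative differs from its full batch value by
\begin{equation}
-(B^{-1}-D^{-1})\,D^{-2}\eta^3V_zV(\sigma_\alpha)\,(P\sigma_\alpha^3+\epsilon_\alpha)+O(\eta^4).
\end{equation}
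Their second formula results from dropping $D^{-1}$ against $B^{-1}$, and $\epsilon_\alpha$
against $P\sigma_\alpha^3$ (note that $|\epsilon_\alpha|\leq\sigma_\alpha\sigma_{\max}^2$). It has
to be read in this leading order sense, since the difference vanishes at $B=D$.

\section{Discussion}

The proof of Theorem \ref{thm:seos} quotes one fact: the powers of a matrix tend to $0$ if and only
if all its eigenvalues have modulus less than $1$ \citep[Theorem 5.6.12]{hj}. The other arguments
we know of use this fact too, and each needs more:

\begin{center}
\begin{tabular}{@{}p{0.24\linewidth}p{0.70\linewidth}@{}}
\toprule
Argument & Further ingredients\\
\midrule
Original \citep{ap} & Monotonicity of the top eigenvalue; a block matrix analysis of products of
PSD matrices; square roots of $\Bm$ and $\Id-\A$; two Rayleigh quotient estimates. Assumes $\A$
is PSD.\\[3pt]
Congruence \citep{hj,valeyre} & The spectral theorem for two matrices; a square root; a congruence
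and a similarity; a lower bound on the spectrum of $\A+\Bm$ (Appendix \ref{app:previous}).\\[3pt]
Perron--Frobenius \citep{li} & Existence of a Perron vector; monotonicity of the Perron root; a
limiting argument for reducible matrices. Assumes $a_\mu\geq0$.\\[3pt]
This work & A telescoping sum, and Equation \ref{eq:scalar} in each row.\\
\bottomrule
\end{tabular}
\end{center}

Compared with the original, the proof is both much shorter and more elementary. The congruence
argument is also short, and there the saving is in tools and hypotheses. We claim no new matrix
theory: the positive vector test and its connection with splittings are classical
\citep{varga,bp}. Our contribution is to notice that the S-EOS dynamics has non-negative entries
even when $\A$ does not, and that with $\A$ diagonal the test settles both directions at once.

Symmetry of $\Bm$ enters only in the last step, where it shows that $\N$ has real, non-negative
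eigenvalues. If $\K$ is defined as the spectral radius of $\N$, the criterion holds for any
diagonal $\A$ such that $\Bm$ and $\A+\Bm$ have non-negative entries. This may be useful beyond MSE
loss, where the coupling between modes need not be symmetric. Like the original theorem, ours
concerns the reduced dynamics; criteria for the full covariance are given in
\citep{mulayoff,sharma}.

\appendix

\section{Stochastic edge of stability}

\subsection{Derivation of the reduced dynamics}
\label{app:dyn}

Equation \ref{eq:reduced} is the hypothesis of Theorem \ref{thm:seos}. For completeness we recall
from \citep{ap} where it comes from. A batch contains a given index with probability $\beta$ and a
given pair with probability $\beta\tilde\beta$. Averaging the outer product of Equation
\ref{eq:sgd} therefore gives, for $\Sig_t\equiv\E[\z_t\z_t^{\top}]$,
\begin{equation}
\Sig_{t+1}=\Sig_t-\eta(\ntk\Sig_t+\Sig_t\ntk)+r\eta^2\ntk\Sig_t\ntk
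+c\eta^2\ntk\Diag(\Sig_t)\ntk ,
\end{equation}
where $\Diag$ sets the off-diagonal entries to zero. With $\m{p}_t\equiv\diag(\m{S}_t)$ we get
\begin{equation}
(\m{p}_{t+1})_\mu=a_\mu(\m{p}_t)_\mu+c\eta^2\lambda_\mu^2\,\vv_\mu^{\top}\Diag(\Sig_t)\vv_\mu .
\label{eq:exact}
\end{equation}
If $\m{S}_t$ is diagonal, the last quadratic form equals $(\m{C}\m{p}_t)_\mu$. The reduced model
makes this substitution at every step. For invertible $\Lam$, dividing by $\lambda_\mu$ gives
Equation \ref{eq:reduced}. Note that the first step from an eigenvector of $\ntk$ involves no
approximation.

\subsection{Proof of Theorem \ref{thm:seos}}
\label{app:proof}

All inequalities between vectors or matrices are entrywise, and $<$ means strict in every entry.
We begin with the classical test (see, e.g., \citep[Proposition 2.1]{am}).

\begin{lemma}
\label{lem:test}
Let $\M\geq0$ be a square matrix. Then $\M^t\to0$ if and only if $\M\s<\s$ for some $\s>0$.
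\end{lemma}

\begin{proof}
If $\M\s<\s$, then $\M\s\leq\theta\s$ for some $\theta\in[0,1)$. Hence $\M^t\s\leq\theta^t\s$,
which forces $\M^t\to0$ because $\M^t\geq0$ and $\s>0$. Conversely, choose $n\geq 1$ with
$\M^n\one<\one$ and put $\s=\sum_{t=0}^{n-1}\M^t\one\geq\one$. Then $\s-\M\s=\one-\M^n\one>0$.
\end{proof}

\paragraph{Theorem \ref{thm:seos}.}
\emph{Under Equation \ref{eq:reduced}, $\E[\z_t\z_t^{\top}]\to0$ for every $\z_0$ if and only if
$a_{\max}<1$ and $\K<1$. Whenever $a_{\max}<1$, the eigenvalues of $\N$ are real and non-negative.}

\begin{proof}
If some $\lambda_\mu=0$, then $\vv_\mu\cdot\z_t$ is constant and $a_\mu=1$, so both sides fail.
Assume then that $\Lam$ is invertible. For $\z_0=\sqrt{\lambda_\nu}\,\vv_\nu$, the vector
$\tp_t\geq0$ is column $\nu$ of $(\A+\Bm)^t$. In particular $\A+\Bm\geq0$. A second moment matrix
tends to $0$ exactly when its diagonal does, by Cauchy--Schwarz. So convergence for every $\z_0$ is
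equivalent to $(\A+\Bm)^t\to0$.

For any $\s>0$ we have $\Bm\s\geq0$, and therefore
\begin{equation}
(\A+\Bm)\s<\s
\iff (\Bm\s)_\mu<(1-a_\mu)s_\mu\ \text{ for all }\mu
\iff a_{\max}<1\ \text{ and }\ \N\s<\s .
\end{equation}
When $a_{\max}<1$ we have $\N\geq0$, so Lemma \ref{lem:test} applies at both ends. Thus
$(\A+\Bm)^t\to0$ if and only if $a_{\max}<1$ and $\N^t\to0$.

Finally, let $a_{\max}<1$ and $\N\m{u}=\kappa\m{u}$ with $0\neq\m{u}\in\mathbb{C}^D$. Multiplying
by $\m{u}^*(\Id-\A)$ gives $\kappa=\m{u}^*\Bm\m{u}\,/\,\m{u}^*(\Id-\A)\m{u}\geq0$. So $\K$ is the
largest modulus of an eigenvalue of $\N$, and $\N^t\to0$ if and only if $\K<1$.
\end{proof}

\subsection{Validity of the conditions on $\A$}
\label{app:validity}

The following remarks relate our statement to the wording in \citep{ap}. The proof does not depend
on them.

\begin{itemize}
\item \textbf{$\A$ need not be PSD.} We have $a_\mu=1-2\eta\lambda_\mu+r\eta^2\lambda_\mu^2$. If
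$B<D$ then $r<1$, and $\eta\lambda_\mu=1$ gives $a_\mu=r-1<0$.

\item \textbf{For $B\geq2$ the operator norm can still be used.} Here $r>\frac12$, so
$a_\mu\geq1-1/r>-1$. Hence $a_{\max}<1$ is equivalent to $\|\A\|_{op}<1$, whether or not $\A$ is
PSD.

\item \textbf{For $B=1$ and non-PSD $\A$ it cannot.} Take $D=2$, eigenvectors $(1,\pm1)/\sqrt2$,
and $(\eta\lambda_1,\eta\lambda_2)=(1,\frac12)$. The quadratic form in Equation \ref{eq:exact} is
$\frac12\tr\Sig_t=(\m{C}\m{p}_t)_\mu$, so the reduced model is exact. We find
\[
\A=\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad
\A+\Bm=\begin{pmatrix}0&1/2\\1/2&1/4\end{pmatrix},\qquad \K=\frac34 .
\]
Lemma \ref{lem:test} with $\s=\one$ gives convergence, although $\|\A\|_{op}=1$.

\item \textbf{The claim $\K\geq0$ presupposes $a_{\max}<1$.} The proof in \citep{ap} also
establishes it only in this range, and outside it the formula for $\K$ can be negative. For $D=3$,
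$B=2$, $\m{V}=\Id$ and $\eta\Lam=4\Id$, we get $\A=5\Id$, $\Bm=12\Id$ and
$(\Id-\A)^{-1}\Bm=-3\Id$.
\end{itemize}

\subsection{Relationship to previous analysis}
\label{app:previous}

For comparison, here is the shortest form we know of the argument by quadratic forms. It is
standard \citep{hj,valeyre}, and it applies to any PSD pair $\A,\Bm$. One first reduces to
$(\A+\Bm)^t\to0$ as above. Since $\A+\Bm$ is PSD, the spectral theorem makes this equivalent to
positive definiteness of $\Id-\A-\Bm$. That forces $\m{H}\equiv\Id-\A$ to be positive definite,
which means $\|\A\|_{op}<1$. Given this, $\Id-\A-\Bm$ is congruent to
$\Id-\m{H}^{-1/2}\Bm\m{H}^{-1/2}$. By the spectral theorem again, the latter is positive definite
exactly when the PSD matrix $\m{H}^{-1/2}\Bm\m{H}^{-1/2}$ has all its eigenvalues below $1$. This
matrix is similar to $\N$, which gives the criterion and $\K\geq0$.

For SGD the matrix $\A+\Bm$ can be indefinite, as in the $2\times2$ example above. This route then
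needs an extra step to exclude eigenvalues at or below $-1$. The proof in Appendix \ref{app:proof}
never refers to the spectrum of $\A+\Bm$.

\section{Conservative sharpening: proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

We drop the index $\alpha$ and the time index $0$, and write $V=V(\sigma_\alpha)$. Averaging over
$\z$ before the batch, and using $\Pm^2=\Pm$ and $\E[\Pm]=\frac BD\Id$, we have
\begin{equation}
\E[\dl\z^{\top}]=-\frac{\eta V_z}{D}\J^{\top},\qquad
\E[\dl\dl^{\top}]=\frac{\eta^2V_z}{BD}\J^{\top}\J .
\label{eq:step}
\end{equation}
The matrix $\M$ is independent of $(\z,\dl)$ and has mean $0$. Pairing its entries gives
\begin{equation}
\E[\M^2]=PV\Id,\qquad
\E_{\M}[(\vv^{\top}\M\vv)(\dl^{\top}\M\dl)]=V\Big[2(\vv\cdot\dl)^2-\sum_iv_i^2\delta_i^2\Big].
\label{eq:M}
\end{equation}

\subsection{First discrete derivative}

By Equation \ref{eq:quad}, $\J_1^{\top}\w=\sigma\vv+\M\dl$. The cross term in its squared norm has
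mean $0$, so $\E[\hat\lambda_1-\hat\lambda_0]=PV\,\E\|\dl\|^2=PV\eta^2V_zB^{-1}\tr\ntk$. This is
Equation \ref{eq:first}.

\subsection{Second discrete derivative}

We have $\hat\sigma_2-2\hat\sigma_1+\hat\sigma_0=\vv^{\top}\M(\dl_1-\dl)$ and
$\E[\vv^{\top}\M\dl]=0$. Averaging over $\Pm_1$ replaces $\dl_1$ by
$-\frac{\eta}{D}\sum_\gamma(\J_1^{\top}\w_\gamma)(\w_\gamma\cdot\z_1)$. Term $\gamma$ depends on
$\m{Q}$ only through $\M_\gamma$, so only $\gamma=\alpha$ contributes. The required mean is thus
\begin{equation}
-\frac{\eta}{D}\,\E\Big[\big(\sigma\,\vv^{\top}\M\vv+\vv^{\top}\M^2\dl\big)
\big(\w\cdot\z+\sigma\,\vv\cdot\dl+\tfrac12\dl^{\top}\M\dl\big)\Big].
\end{equation}
The terms linear in $\M$ have mean $0$. The term cubic in $\M$ is cubic in $\dl$, and contributes
$O(\eta^4)$. By Equation \ref{eq:M}, the remaining terms give
\begin{equation}
-\frac{\eta V}{D}\,\E\Big[P(\vv\cdot\dl)(\w\cdot\z)+(P+1)\sigma(\vv\cdot\dl)^2
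-\frac{\sigma}{2}\sum_iv_i^2\delta_i^2\Big].
\end{equation}
By Equation \ref{eq:step},
\[
\E[(\vv\cdot\dl)(\w\cdot\z)]=-\frac{\eta V_z\sigma}{D},\qquad
\E[(\vv\cdot\dl)^2]=\frac{\eta^2V_z\sigma^2}{BD},\qquad
\E[\delta_i^2]=\frac{\eta^2V_z(\J^{\top}\J)_{ii}}{BD}.
\]
Substituting these yields Equation \ref{eq:second}. \qed

\end{document}
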